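\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Constant Windows and Bounded Regret for Learning-Based Wireless Scheduling in Unknown Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scheduler that does not know its channel rates must learn them while giving each link a minimum expected throughput over every window of $W$ timeslots. For this constrained combinatorial bandit problem, Steiger and Li obtained regret $O(T/\sqrt W+\sqrt{T\log T})$ over $T$ timeslots, which reaches the square-root rate only when the window is nearly as long as the horizon. In this paper, we remove this tradeoff. Under the same assumptions, we give a policy with zero constraint violation for all windows longer than an explicit constant. Its regret is $O(\sqrt T)$ on every instance and $O(1)$ on almost every instance. The policy randomly discards observations so that the service each link needs can be estimated with exponentially small bias. With its memory limited to $L$ timeslots, it provably recovers from any disruption within $L$ timeslots, at an additional regret of $O(T/\sqrt L)$ in general and $Te^{-\Omega(L)}$ on almost every instance. Lower bounds show that the window size, the regret, and the price of recovery are all optimal or nearly so.
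\end{abstract}

\section{Introduction}

Wireless scheduling over unknown channels is naturally described as a \textit{combinatorial multi-armed bandit} (CMAB): links are arms, sets of compatible links are actions, and delivered packets are rewards. Service requirements add constraints to this model \cite{li2019,wu2024}. We study the version posed by Steiger and Li \cite{steiger2026}, in which link $k$ must receive expected throughput at least $\chi_k$ over every $W$ consecutive timeslots.

For example, suppose a factory controller polls $K$ machine sensors. It wants as many readings as possible, but it also needs a steady flow from each machine. The window $W$ is set by how quickly a fault develops, and it should not grow with the number of timeslots $T$ for which the factory runs. If a vehicle blocks one sensor, the others should still be heard, and normal service should resume soon after it leaves.

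The usual approach adds a virtual queue length to an upper confidence bound (UCB) and plays the action of largest weight \cite{li2019,liu2021,wu2024}. The policy of \cite{steiger2026} uses the head-of-line age of the virtual queue instead. With tuning parameters $\eta$ and $\varepsilon$, it has zero violation for windows of order $\eta/\varepsilon$ and regret $O(\varepsilon T+T/\eta+\sqrt{T\log T})$ \cite[Theorems 2 and 3]{steiger2026}. However, the best tuning leaves a term of order $T/\sqrt W$, so the bound is linear in $T$ for any fixed window. Recovery from disruptions is demonstrated there by simulation, and its analysis is left open.

Our starting point is that link $k$, with channel rate $x_k$, must be scheduled with probability $\chi_k/x_k$. A constraint in expectation is sensitive to the \textit{bias} of our estimate of this probability, and the bias can be made exponentially small even though the random error is of order $1/\sqrt t$. An exponentially small safety margin then suffices. Moreover, the optimal throughput is almost always locally affine in these probabilities, so the random error cancels in the regret too.

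The closest precursor of this idea is due to Baudry et al.\ \cite{baudry2024}, who study minimum expected rewards when one arm is played per round. They exploit the exploration that the constraints provide for free, and find that plug-in estimates outperform pessimistic ones when violations are measured over the long term. When the positive parts of per-round regret and violation are summed, they make either sum constant at the cost of roughly $\sqrt T$ in the other; see \cite{benyahmed2026} for a contextual extension. Pessimistic estimates also give $\widetilde O(\sqrt T)$ regret with per-round safety or constant total violation \cite{pacchiano2021,stradi2024}, but they pay for a confidence width in every round. For CMAB, Liu et al.\ \cite{liu2022} sample actions from a linear program and obtain constant regret under fairness constraints. Those constraints prescribe known play frequencies, whereas ours depend on the unknown rates.

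We also note two recent related directions. Sliding-window constraints on the actions themselves are treated in \cite{hosseini2026}, with square-root regret. Time-varying unknown constraints are treated in \cite{stradi2026}, with cumulative violation bounds that grow with the total corruption. We know of no earlier result that combines zero violation of unknown constraints over constant windows with bounded regret, or with a recovery time independent of the disruption.

The contributions and organization are as follows.

(i) After stating the model in Section~\ref{sec:model}, we design the \textit{thinning-based learning policy} in Section~\ref{sec:design} and bound its throughput in each individual timeslot (Theorem~\ref{thm:slot}).

(ii) In Section~\ref{sec:iid}, we prove our main results. The violation is zero for all $W\ge W_0$, where $W_0$ does not depend on $T$ (Theorem~\ref{thm:window}). At the same time, the regret is $O(\sqrt T)$, and it is $O(1)$ for almost all channel rates (Theorem~\ref{thm:regret}).

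(iii) In Section~\ref{sec:robust}, we prove that the policy never starves a working link and that, with memory $L$, it recovers from any disruption within $L$ timeslots (Theorem~\ref{thm:robust}).

(iv) In Section~\ref{sec:lower}, we give lower bounds on the window size, the regret, and the price of recovery (Theorem~\ref{thm:lower}). Section~\ref{sec:conclusion} lists what remains open.

\textbf{Notation}: $[n]\triangleq\{1,\ldots,n\}$ and $y^+\triangleq\max\{y,0\}$. Vector inequalities are coordinatewise and logarithms are natural.

\textbf{Proofs}: The longer proofs are given in full in the appendices.

\section{System Model}
\label{sec:model}

There are $K$ links and a finite set $\mathcal A$ of scheduling actions. The vector $I(a)\in\{0,1\}^K$ marks the links scheduled by action $a$, and $I_{\max}\triangleq\max_a\sum_kI_k(a)$. In timeslot $t$, the vector $X_t\in\{0,1\}^K$ marks the links able to deliver a packet. Its coordinates may be correlated. The controller chooses $A_t\in\mathcal A$ without seeing $X_t$, and then observes the rewards $R_{k,t}\triangleq X_{k,t}I_k(A_t)$.

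Let $\cF_t$ be generated by the channel states and the controller's random numbers from timeslots before $t$. A \textit{causal policy} chooses $A_t$ from its past observations and its random numbers. The random numbers drawn in timeslot $t$ are independent of $(\cF_t,X_t)$. We say that timeslot $t$ \textit{has rates} $x$, for a deterministic vector $x$, if $\E[X_t\mid\cF_t]=x$. In that case $\E[R_{k,t}]=x_k\E[I_k(A_t)]$. In an i.i.d.\ environment, all timeslots have the same unknown rates $x$.

Given requirements $\chi_k>0$, with $\chi_{\min}\triangleq\min_k\chi_k$, the problem of \cite{steiger2026} is to maximize $\sum_{t=1}^T\sum_k\E[R_{k,t}]$ over causal policies, subject to
\begin{equation}
\label{eq:constraint}
\frac1W\sum_{\tau=t-W+1}^t\E[R_{k,\tau}]\ge\chi_k\quad\forall\,k\in[K],\ W\le t\le T.
\end{equation}

Let $\cP\triangleq\mathrm{conv}\{I(a):a\in\mathcal A\}$ be the set of achievable vectors of scheduling probabilities. For a \textit{demand} $d\in\mathbb R^K$, let
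\begin{equation*}
\cP(d)\triangleq\{p\in\cP:p\ge d\},\qquad V_x(d)\triangleq\max_{p\in\cP(d)}\ip xp,
\end{equation*}
with $V_x(d)=-\infty$ if $\cP(d)$ is empty. The true demand is $b_k\triangleq\chi_k/x_k$. Let $p^*$ attain $V_x(b)$. The static policy with scheduling probabilities $p^*$ satisfies \eqref{eq:constraint}, and it is optimal among causal policies when $W$ divides $T$ \cite[Lemma 1]{steiger2026}. As in that paper, it is the benchmark for the \textit{regret}:
\begin{equation*}
\Reg_T\triangleq\sum_{t=1}^Tr_t,\qquad r_t\triangleq V_x(b)-\sum_{k=1}^K\E[R_{k,t}].
\end{equation*}

Also as in \cite{steiger2026}, we assume Slater's condition with a tightness parameter $\gamma\in(0,1]$ that may be used for tuning.

\begin{definition}[admissible rates]
A vector $x\in(0,1]^K$ is \textit{admissible} if some $p^\gamma\in\cP$ satisfies $x_kp_k^\gamma\ge\chi_k+\gamma$ for all $k$.
\end{definition}

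The controller does not know $p^\gamma$. Admissibility implies $x_k\ge\chi_k+\gamma$ and $p^\gamma\ge\chi$. We assume throughout that an admissible vector exists, so $\cP(\chi)\neq\varnothing$. The following property is needed only for the sharper of our two regret bounds.

\begin{definition}[regular rates]
An admissible $x$ is \textit{regular} if $V_x$ is finite and affine on a neighborhood of $b$.
\end{definition}

If one link is scheduled per timeslot, every admissible $x$ is regular, since $V_x(d)=x_{\max}-\sum_k(x_{\max}-x_k)d_k$ near $b$, where $x_{\max}\triangleq\max_kx_k$. In general we have the following.

\begin{lemma}
\label{lem:generic}
For any $\mathcal A$, $\chi$ and $\gamma$, the admissible vectors that are not regular have Lebesgue measure zero.
\end{lemma}

\begin{proof}
Write $\cP(d)=\{p:Gp\le h(d)\}$, where $G$ is a fixed matrix and $h$ is affine. For each set $B$ of $K$ linearly independent rows, let $p_B(d)\triangleq G_B^{-1}h_B(d)$ and $\mathcal D_B\triangleq\{d:p_B(d)\in\cP(d)\}$. These finitely many polyhedra do not depend on $x$, and their boundaries are null sets. Since $x\mapsto b$ is a diffeomorphism of $(0,\infty)^K$, the point $b$ avoids all these boundaries for almost every $x$.

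Fix such an admissible $x$. The program defining $V_x(b)$ has an optimal basis $B$, meaning that $b\in\mathcal D_B$ and $x$ is a nonnegative combination of the rows of $G_B$. Then $V_x(d)=\ip x{p_B(d)}$ on $\mathcal D_B$, and $b$ is an interior point of $\mathcal D_B$.
\end{proof}

\section{Thinning-Based Learning Algorithm Design}
\label{sec:design}

In this section, we state the policy, describe its estimates, and bound its throughput in a single timeslot. Define
\begin{equation}
\label{eq:constants}
\ell\triangleq1+\log K,\quad
\nu\triangleq\frac{\chi_{\min}}{3(\chi_{\min}+\gamma)},\quad
W_0\triangleq\left\lceil\frac{100\,\ell}{\nu\gamma^2}\right\rceil,
\end{equation}
and the safety margins
\begin{equation*}
\varepsilon_n\triangleq\frac\gamma2\min\{1,e^{2-n/W_0}\},\qquad n\ge0.
\end{equation*}
The choice of $\nu$ ensures that, for admissible $x$,
\begin{equation}
\label{eq:nu}
\chi_kx_k\ge\chi_k(\chi_k+\gamma)\ge3\nu(\chi_k+\gamma)^2.
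\end{equation}

\subsection{A Thinning-Based Learning Policy}

The policy is given in Algorithm~\ref{alg}. Its one tuning parameter is the \textit{memory} $L\ge W_0$, which may be infinite. It does not use $T$ or $W$. Forgetting old observations is a standard device for switching bandits \cite{garivier2011}.

\begin{algorithm}
\caption{Thinning-Based Learning}\label{alg}
\begin{algorithmic}[1]
\Require $(\chi_k)_{k=1}^K$, $\gamma$, and $L\in\{W_0,W_0+1,\ldots\}\cup\{\infty\}$.
\For{$t=1,2,\ldots$}
\State $n_t\gets\min\{t-1,L\}$.
\For{$k\in[K]$} \Comment{Estimate the demands}
\State $\displaystyle\widehat x_{k,t}\gets\frac{1+\sum_{\tau=t-n_t}^{t-1}M_{k,\tau}R_{k,\tau}}{1+\sum_{\tau=t-n_t}^{t-1}M_{k,\tau}}$.
\State Let $d_{k,t}(s)\triangleq\max\{\chi_k,(\chi_k+s)/\widehat x_{k,t}\}$.
\EndFor
\State $s_t\gets\max\{s\le\varepsilon_{n_t}:\cP(d_t(s))\ne\varnothing\}$.
\State Choose $p_t\in\argmax_{p\in\cP(d_t(s_t))}\ip{\widehat x_t}p$.
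\State Play a random $A_t$ with $\E[I(A_t)\mid\cF_t]=p_t$.
\For{$k\in[K]$} \Comment{Thin the observations}
\State Draw $M_{k,t}\sim\mathrm{Bernoulli}(I_k(A_t)\chi_k/p_{k,t})$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The policy aims for throughput $\chi_k+\varepsilon_{n_t}$ on each link. If this appears infeasible, it lowers all targets by a common amount. The margin $s_t$ may be negative, and it exists because $d_t(-1)=\chi$ and $\cP$ is compact. Computing $s_t$ and $p_t$ takes two linear programs over $\cP$, compared with one max-weight computation in \cite{steiger2026}.

In every environment we have $p_t\ge\chi$. The observation of link $k$ is therefore kept ($M_{k,t}=1$) with probability exactly $\chi_k$, whatever the past. This removes the dependence between the number of samples and their values that would otherwise bias the estimates.

\subsection{The Thinned Estimates}

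\begin{definition}[settled timeslot]
Timeslot $t$ is \textit{settled at $x$} if $x$ is admissible and timeslots $t-n_t,\ldots,t$ all have rates $x$.
\end{definition}

Nothing is assumed about earlier timeslots. For a fixed settled timeslot, we write
\begin{equation*}
\rho_k\triangleq\widehat x_{k,t}/x_k,\qquad
\Delta\triangleq\max_k\,(\chi_k+\gamma)(1-\rho_k)^+.
\end{equation*}

\begin{lemma}
\label{lem:est}
If $t$ is settled at $x$ and $n=n_t\ge1$, then for all $k$:

(i) $1-e^{-n\chi_kx_k}\le\E[\rho_k^{-1}]\le1$ and $\E[\rho_k^{-2}]\le2$.

(ii) $\E[(\widehat x_{k,t}-x_k)^2]\le1/(n\chi_k)$.

(iii) For each $\delta>0$, $\prob(\|\widehat x_t-x\|_\infty>\delta)\le Ce^{-cn}$, where $C,c>0$ depend only on $\delta$, $K$ and $\chi_{\min}$.

(iv) $\E[\Delta^2]\le\frac{\ell}{\nu n}$ and $\E\big[((\Delta-\frac\gamma2)^+)^2\big]\le\frac K{\nu n}e^{-\nu n\gamma^2/4}$.
\end{lemma}

\begin{proof}[Proof sketch]
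The number $N$ of kept observations is $\mathrm{Binomial}(n,\chi_k)$. Given $N$, the number $Y$ of successes among them is $\mathrm{Binomial}(N,x_k)$. Part (i) rests on the classical formula for $\E[1/(Y+1)]$ \cite{chao1972}, and the rest on binomial concentration. See Appendix~\ref{app:est}.
\end{proof}

\subsection{Throughput in a Single Timeslot}

By the definition of $\Delta$, for all $k$ and all $\alpha\in[0,1]$,
\begin{equation}
\label{eq:delta}
\rho_k(\chi_k+\alpha\gamma)\ge\chi_k+\alpha\gamma-\Delta.
\end{equation}
This inequality controls both the throughput and the regret.

\begin{theorem}
\label{thm:slot}
If $t$ is settled at $x$ and $n=n_t\ge1$, then $\E[R_{k,t}]\ge\chi_k+\varepsilon_n-\beta_n$ for all $k$, where
\begin{equation*}
\beta_n\triangleq\frac2{\sqrt{\nu n}}\min\left\{\sqrt\ell,\ \sqrt Ke^{-\nu n\gamma^2/8}\right\}.
\end{equation*}
\end{theorem}

\begin{proof}
By \eqref{eq:delta} with $\alpha=1$, we have $\widehat x_{k,t}p_k^\gamma\ge\chi_k+\gamma-\Delta$ for all $k$. Since also $p^\gamma\ge\chi$, it follows that $s_t\ge\min\{\varepsilon_n,\gamma-\Delta\}$. As $\varepsilon_n\le\gamma/2$,
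\begin{equation}
\label{eq:slack}
0\le\varepsilon_n-s_t\le(\Delta-\gamma/2)^+.
\end{equation}
Next,
\begin{equation*}
\begin{aligned}
\E[R_{k,t}]&=x_k\E[p_{k,t}]\overset{(a)}{\ge}\E[(\chi_k+s_t)/\rho_k]\\
&=(\chi_k+\varepsilon_n)\E[\rho_k^{-1}]-\E[(\varepsilon_n-s_t)/\rho_k]\\
&\overset{(b)}{\ge}(\chi_k+\varepsilon_n)(1-e^{-n\chi_kx_k})-\beta_n/\sqrt2,
\end{aligned}
\end{equation*}
where $(a)$ holds because $p_t\ge d_t(s_t)$, and $(b)$ uses the Cauchy--Schwarz inequality, \eqref{eq:slack}, and Lemma~\ref{lem:est}(i) and (iv).

It remains to bound the bias. Let $w\triangleq\chi_k+\gamma\ge\gamma$. By \eqref{eq:nu} and $\sup_{v>0}ve^{-av^2}=(2ea)^{-1/2}$,
\begin{equation*}
(\chi_k+\varepsilon_n)e^{-n\chi_kx_k}\le we^{-2\nu nw^2}e^{-\nu n\gamma^2}\le\frac{e^{-\nu n\gamma^2}}{\sqrt{4e\nu n}}\le\frac{\beta_n}4.
\end{equation*}
The result follows since $1/\sqrt2+1/4<1$.
\end{proof}

\begin{corollary}
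\label{cor:slot}
If $t$ is settled and $n_t\ge W_0$, then $\E[R_{k,t}]\ge\chi_k$ for all $k$.
\end{corollary}

\begin{proof}
Let $n=n_t$ and $u\triangleq n/W_0\ge1$. By \eqref{eq:constants}, $\nu n\gamma^2\ge100\ell u$. Hence $\beta_n\le\frac\gamma5e^{\ell/2-12\ell u}\le\frac\gamma5e^{-u}\le\varepsilon_n$.
\end{proof}

\section{Performance of the Thinning-Based Learning Policy in an I.I.D. Environment}
\label{sec:iid}

In this section, the environment is i.i.d.\ with admissible rates $x$, so every timeslot is settled. Table~\ref{tab} compares the resulting guarantees with those of \cite{steiger2026}.

\begin{table*}[t]
\caption{Proved Guarantees in Terms of $T$ (a Dash Means That None Is Claimed)}
\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Policy & Zero-violation window & Regret, all admissible rates & Regret, regular rates & Recovery time\\
\hline\hline
\cite{steiger2026}, tuned for window $W$ & $W$ & $O(T/\sqrt W+\sqrt{T\log T})$ & same bound & --\\
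\hline
\cite{steiger2026}, tuned for regret & $O(T)$ & $O(\sqrt{T\log T})$ & same bound & --\\
\hline\hline
Algorithm~\ref{alg}, $L=\infty$ & $O(1)$ & $O(\sqrt T)$ & $O(1)$ & --\\
\hline
Algorithm~\ref{alg}, finite $L$ & $O(1)$ & $O(\sqrt T+T/\sqrt L)$ & $O(1+Te^{-cL})$ & $L$\\
\hline
Algorithm~\ref{alg}, $L=W_0+\lceil\log^2T\rceil$ & $O(1)$ & $O(T/\log T)$ & $O(1)$ & $O(\log^2T)$\\
\hline
\end{tabular}
\end{table*}

\subsection{Throughput Analysis}

\begin{theorem}
\label{thm:window}
For every horizon $T$, Algorithm~\ref{alg} satisfies \eqref{eq:constraint} simultaneously for all window sizes
\begin{equation*}
W\ge W_0=\left\lceil\frac{300(1+\log K)}{\gamma^2}\left(1+\frac\gamma{\chi_{\min}}\right)\right\rceil.
\end{equation*}
Moreover, $\E[R_{k,t}]\ge\chi_k$ for all $k$ in every timeslot $t>W_0$.
\end{theorem}

\begin{proof}
The last claim is Corollary~\ref{cor:slot}. It covers all windows that start after $W_0$. For a window starting at $a\le W_0$, it covers all but the first $W_0$ timeslots, namely $a+j$ for $0\le j<W_0$. These have $j\le n_{a+j}\le2W_0$, so $\varepsilon_{n_{a+j}}=\gamma/2$. Therefore
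\begin{equation*}
\begin{aligned}
\sum_{j=0}^{W_0-1}(\E[R_{k,a+j}]-\chi_k)
&\overset{(a)}{\ge}\frac{\gamma W_0}2-1-\sum_{j=1}^{W_0-1}2\sqrt{\frac\ell{\nu j}}\\
&\ge\frac{\gamma W_0}2-1-4\sqrt{\frac{\ell W_0}\nu}\overset{(b)}{\ge}0,
\end{aligned}
\end{equation*}
where $(a)$ uses $\chi_k+\gamma/2\le1$ for $j=0$ and Theorem~\ref{thm:slot} for $j\ge1$, and $(b)$ uses $\sqrt{\ell/\nu}\le\gamma\sqrt{W_0}/10$ and $\gamma W_0\ge10$.
\end{proof}

\subsection{Regret Analysis}

We also bound the regret one timeslot at a time. Define
\begin{equation*}
\Gamma\triangleq I_{\max}\sqrt{W_0}+\sqrt{2I_{\max}\textstyle\sum_{k=1}^K1/\chi_k}.
\end{equation*}

\begin{lemma}
\label{lem:regret}
Let $t$ be settled at $x$, with $n=n_t\ge1$. Then:

(i) $r_t\le\Gamma/\sqrt n$.

(ii) If $x$ is regular, then $r_t\le Ce^{-cn}$, where $C,c>0$ depend only on $(\mathcal A,\chi,\gamma,x)$.
\end{lemma}

\begin{proof}[Proof sketch]
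For (i), we mix $p^*$ with $p^\gamma$, as in \cite{liu2021,steiger2026}, to obtain a point that meets the estimated demand. For (ii), outside an exponentially unlikely event, $p_t$ is optimal for the true objective at the estimated demand, and $V_x$ is affine there. The expected loss then depends only on the mean of the estimated demand, which Lemma~\ref{lem:est}(i) controls. Nondegeneracy plays a similar role in revenue management \cite{jasin2012}. See Appendix~\ref{app:regret}.
\end{proof}

\begin{theorem}
\label{thm:regret}
For every $T$, Algorithm~\ref{alg} has
\begin{equation*}
\Reg_T\le I_{\max}+2\Gamma\sqrt T+\Gamma T/\sqrt L.
\end{equation*}
If $x$ is regular, and hence for almost every admissible $x$,
\begin{equation*}
\Reg_T\le C(1+Te^{-cL}),
\end{equation*}
where $C,c>0$ depend only on $(\mathcal A,\chi,\gamma,x)$. The terms involving $L$ vanish when $L=\infty$.
\end{theorem}

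\begin{proof}
We have $r_1\le I_{\max}$. For $t\ge2$, $n_t$ equals $t-1$ or $L$. Thus $\sum_{t=2}^Tn_t^{-1/2}\le2\sqrt T+T/\sqrt L$ and $\sum_{t=2}^Te^{-cn_t}\le1/c+Te^{-cL}$. Now apply Lemmas~\ref{lem:regret} and~\ref{lem:generic}.
\end{proof}

\begin{remark}[role of the expectation]
Like \eqref{eq:constraint} itself, these guarantees average over the history. They therefore do not conflict with the tradeoffs in \cite{baudry2024,benyahmed2026}, where positive parts are taken before averaging. In that stricter measure, \eqref{eq:slack} gives $(\chi_k-x_kp_{k,t})^+\le|\widehat x_{k,t}-x_k|+\Delta$. By Lemma~\ref{lem:est}, the expected sum over $t\in[T]$ is $O(\sqrt T+T/\sqrt L)$.
\end{remark}

\section{Robustness of the Thinning-Based Learning Policy under Abruptly Changing Conditions}
\label{sec:robust}

We now allow an arbitrary channel process. It may react to past actions, and it may make the constraints infeasible for any length of time. Let the \textit{time-since-last-reward} $\mathbb T_{k,t}$ be the number of consecutive timeslots immediately before $t$ in which link $k$ delivered nothing.

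\begin{theorem}
\label{thm:robust}
Algorithm~\ref{alg} has the following properties.

(i) For all $k$ and $t$, $\E[R_{k,t}\mid\cF_t]\ge\chi_k\E[X_{k,t}\mid\cF_t]$. If $\E[X_{k,t}\mid\cF_t]\ge y>0$ for all $t$, then $\E[\mathbb T_{k,t}]\le1/(\chi_ky)$ for all $t$, whatever happens on the other links.

(ii) Suppose that timeslots $t_0+1,\ldots,t_1$ have admissible rates $x$, for deterministic $t_0,t_1$. Then for all $t_0+L<t\le t_1$, we have $\E[R_{k,t}]\ge\chi_k$ for all $k$, and the regret relative to $x$ satisfies $r_t\le\Gamma/\sqrt L$. If $x$ is regular, then also $r_t\le Ce^{-cL}$, with the constants of Lemma~\ref{lem:regret}.
\end{theorem}

\begin{proof}
Given $\cF_t$, the action is independent of $X_t$, and $p_{k,t}\ge\chi_k$. This proves the first claim. Successive conditioning then gives $\prob(\mathbb T_{k,t}\ge j)\le(1-\chi_ky)^j$, and summing over $j\ge1$ completes (i). Each timeslot in (ii) is settled at $x$ with $n_t=L\ge W_0$, so Corollary~\ref{cor:slot} and Lemma~\ref{lem:regret} apply.
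\end{proof}

The recovery time does not depend on the length or severity of the disruption, and the new rates need not equal the old ones. Part (i) also improves the freshness bound $O(\eta)$ of \cite{steiger2026}, which is $O(\sqrt T)$ when that policy is tuned for regret.

\begin{remark}[complete outages]
The age-based policy does not have property (i). Take two links, with one scheduled per timeslot, so that it selects the larger of $\eta U_{k,t}+Z^\to_{k,t}$, where $U_{k,t}\in[0,1]$ is the UCB and $Z^\to_{k,t}$ is the head-of-line age. Suppose link 1 has a nonempty virtual queue at $t_0$ and fails completely from then on. By \cite[Lemma 2]{steiger2026}, $Z^\to_{1,t}$ grows by one per timeslot, while $Z^\to_{2,t}$ grows by at most one and does not grow when link 2 delivers. Link 2 can be selected only if $Z^\to_{1,t}-Z^\to_{2,t}\le\eta$. It therefore delivers at most $\eta+Z^\to_{2,t_0}+1$ packets during the outage, however long that lasts.
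\end{remark}

\section{Lower Bounds for Causal Policies}
\label{sec:lower}

Consider three links, exactly two of which are scheduled in each timeslot. All channel states in this section are independent Bernoulli variables. Policies may depend on $T$, $W$, $\chi$ and $\gamma$.

\begin{definition}[feasible and resilient policies]
Let $W\le T$. A policy is \textit{$W$-feasible} if it satisfies \eqref{eq:constraint} in every i.i.d.\ environment with admissible rates. It is \textit{$(L,W)$-resilient} if, whenever the rates switch once between admissible vectors after a timeslot $t_0\ge0$, the inequalities in \eqref{eq:constraint} hold on all windows contained in $(t_0+L,T]$.
\end{definition}

Algorithm~\ref{alg} is $W$-feasible for $W\ge W_0$ and is $(L,1)$-resilient.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold in this network.

(i) If $\chi=(\frac14,\frac14,\frac12)$ and $\gamma\le\frac1{100}$, a $W$-feasible policy exists only if $W\ge c/(\gamma^2\log(1/\gamma))$.

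In the remaining parts, $\chi=(\frac14,\frac14,\frac14)$, $\gamma=\frac1{20}$, and regret is measured in i.i.d.\ environments.

(ii) Every policy has $\Reg_T\ge c\sqrt T$ for some admissible $x$.

(iii) If $W$ divides $T$, every $W$-feasible policy has $\Reg_T\ge c\sqrt{T/(2+\log T)}$ at $x=(\frac12,\frac12,1)$.

(iv) If $J\triangleq L+W\le T/2$, every $(L,W)$-resilient policy has $\Reg_T\ge cT/\sqrt{J(2+\log J)}$ at $x=(\frac12,\frac12,1)$, and $\Reg_T\ge cTe^{-4J}$ at the regular vector $x=(\frac34,\frac34,1)$.
\end{theorem}

\begin{proof}[Proof sketch]
The action $\{1,2\}$ is wasteful at the given rates but becomes necessary if links 1 and 2 get worse. A policy that cannot rule out such a change must sometimes play it. Appendix~\ref{app:lower} quantifies this by a change of measure. Part (ii) is the usual two-point argument.
\end{proof}

Thus the dependence of $W_0$ on $\gamma$ is optimal up to a logarithm, and the worst-case rate $\sqrt T$ is optimal. Bounded regret cannot be extended from almost all rates to all rates. For recovery time $L$, the term $T/\sqrt L$ is optimal up to a factor $\sqrt{\log L}$, and $Te^{-cL}$ is in general optimal up to the constant in the exponent.

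\section{Concluding Remarks and Future Work}
\label{sec:conclusion}

We showed that short-term throughput constraints can be met over windows of constant size with $O(\sqrt T)$ regret, and with bounded regret for almost all channel rates. A tradeoff remains between regret and recovery time, and we determined it nearly exactly. Our results are analytical and concern a new policy, so a recovery analysis of the age-based policy itself is still open. It would also be useful to close the $\sqrt{\log L}$ gap, to avoid the use of $\gamma$, and to obtain the same guarantees with one max-weight computation per timeslot.

\appendices

\section{Proof of Lemma~\ref{lem:est}}
\label{app:est}

\begin{proof}
Fix $k$ and write $x,\chi,\rho,\widehat x$ for $x_k,\chi_k,\rho_k,\widehat x_{k,t}$. For $t-n\le\tau<t$,
\begin{equation*}
\prob(M_{k,\tau}=1\mid\cF_\tau,X_\tau)=p_{k,\tau}\cdot\frac\chi{p_{k,\tau}}=\chi.
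\end{equation*}
So, given $\cF_\tau$, the variables $M_{k,\tau}$ and $X_{k,\tau}$ are independent Bernoulli variables with means $\chi$ and $x$. This law is deterministic and the pair is $\cF_{\tau+1}$-measurable, so the $n$ pairs are i.i.d. Let $N\triangleq\sum_\tau M_{k,\tau}$ and $Y\triangleq\sum_\tau M_{k,\tau}X_{k,\tau}$. Then $N\sim\mathrm{Binomial}(n,\chi)$ and, given $N$, $Y\sim\mathrm{Binomial}(N,x)$. Since $M_{k,\tau}R_{k,\tau}=M_{k,\tau}X_{k,\tau}$, we have $\widehat x=(Y+1)/(N+1)$. We will use that, for $a\ge0$,
\begin{equation}
\label{eq:mgf}
\E[e^{-aN}]=(1-\chi(1-e^{-a}))^n\le e^{-n\chi(1-e^{-a})}.
\end{equation}

\textit{Part (i)}: The identity $\frac{N+1}{j+1}\binom Nj=\binom{N+1}{j+1}$ gives
\begin{equation}
\label{eq:inverse}
\E\left[\frac{x(N+1)}{Y+1}\,\Big|\,N\right]=1-(1-x)^{N+1}.
\end{equation}
Hence $\E[\rho^{-1}]=1-(1-x)(1-\chi x)^n$, which lies in the stated interval. Applying the identity twice gives
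\begin{equation*}
\E\left[\frac{x^2(N+1)(N+2)}{(Y+1)(Y+2)}\,\Big|\,N\right]\le1.
\end{equation*}
Since $Y+2\le2(Y+1)$, it follows that $\E[\rho^{-2}]\le2$.

\textit{Part (ii)}: We have $\widehat x-x=(Y-Nx+1-x)/(N+1)$, so
\begin{equation*}
\E[(\widehat x-x)^2\mid N]=\frac{Nx(1-x)+(1-x)^2}{(N+1)^2}\le\frac1{N+1}.
\end{equation*}
The calculation in \eqref{eq:inverse}, applied to $N$, gives $\E[1/(N+1)]\le1/((n+1)\chi)$.

\textit{Part (iii)}: If $|\widehat x-x|>\delta$, then $|Y-Nx|>\delta N-1$. By Hoeffding's lemma, $\E[e^{\pm4\delta(Y-Nx)}\mid N]\le e^{2\delta^2N}$. Markov's inequality then bounds the conditional probability of this event by $2e^{4\delta}e^{-2\delta^2N}$. Apply \eqref{eq:mgf} and a union bound over the links.

\textit{Part (iv)}: Fix $u>0$ and let $\delta\triangleq u/(\chi+\gamma)$. The event $(\chi+\gamma)(1-\rho)>u$ is empty if $\delta\ge1$. Otherwise it implies $Y<(1-\delta)xN$, and its probability is at most
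\begin{equation*}
\E[e^{-Nx\delta^2/2}]\overset{(a)}{\le}e^{-n\chi x\delta^2/3}\overset{(b)}{\le}e^{-\nu nu^2}
\end{equation*}
by the multiplicative Chernoff bound. Here $(a)$ uses \eqref{eq:mgf} and $1-e^{-a}\ge2a/3$ for $0\le a\le1/2$, and $(b)$ uses \eqref{eq:nu}. A union bound gives $\prob(\Delta>u)\le Ke^{-\nu nu^2}$. Therefore
\begin{align*}
\E[\Delta^2]&\le\int_0^\infty\min\{1,Ke^{-\nu nv}\}\,dv=\frac\ell{\nu n},\\
\E\big[((\Delta-\tfrac\gamma2)^+)^2\big]&\le\int_0^\infty Ke^{-\nu n(\gamma^2/4+v)}\,dv=\frac{Ke^{-\nu n\gamma^2/4}}{\nu n},
\end{align*}
where the second line uses $(\gamma/2+\sqrt v)^2\ge\gamma^2/4+v$.
\end{proof}

\section{Proof of Lemma~\ref{lem:regret}}
\label{app:regret}

\begin{proof}
Write $d\triangleq d_t(s_t)$, and note that $r_t=\E[V_x(b)-\ip x{p_t}]$.

\textit{Part (i)}: Let $\alpha\triangleq(\varepsilon_n+\Delta)/\gamma$. We first show that $V_x(d)\ge(1-\alpha)V_x(b)$. This is clear if $\alpha>1$, because $V_x(d)\ge0$. If $\alpha\le1$, let $\widetilde p\triangleq(1-\alpha)p^*+\alpha p^\gamma$. Then $x_k\widetilde p_k\ge\chi_k+\alpha\gamma$. Hence $\widetilde p\ge\chi$ and, by \eqref{eq:delta},
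\begin{equation*}
\widehat x_{k,t}\widetilde p_k\ge\chi_k+\alpha\gamma-\Delta=\chi_k+\varepsilon_n\ge\chi_k+s_t.
\end{equation*}
So $\widetilde p\in\cP(d)$, and $V_x(d)\ge\ip x{\widetilde p}\ge(1-\alpha)V_x(b)$. It follows that
\begin{equation}
\label{eq:demandloss}
\begin{aligned}
\E[V_x(b)-V_x(d)]&\le I_{\max}(\varepsilon_n+\E[\Delta])/\gamma\\
&\overset{(a)}{\le}I_{\max}\left(\frac1{\sqrt2}+\frac1{10}\right)\sqrt{\frac{W_0}n},
\end{aligned}
\end{equation}
where $(a)$ uses $\min\{1,e^{2-u}\}\le\sqrt{2/u}$ for $u=n/W_0$, together with Lemma~\ref{lem:est}(iv) and \eqref{eq:constants}.

Next let $p'$ attain $V_x(d)$. By the choice of $p_t$, we have $\ip{\widehat x_t}{p'-p_t}\le0$. Also $\|p'-p_t\|_2^2\le\|p'\|_1+\|p_t\|_1\le2I_{\max}$. Hence
\begin{equation*}
V_x(d)-\ip x{p_t}\le\ip{x-\widehat x_t}{p'-p_t}\le\sqrt{2I_{\max}}\,\|x-\widehat x_t\|_2.
\end{equation*}
By Lemma~\ref{lem:est}(ii), $\E\|x-\widehat x_t\|_2\le(\sum_k1/(n\chi_k))^{1/2}$. Adding \eqref{eq:demandloss} proves (i).

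\textit{Part (ii)}: By regularity, there are a neighborhood $\mathcal U$ of $b$ and a vector $\lambda$ such that
\begin{equation*}
V_x(d')=V_x(b)-\ip\lambda{d'-b}\qquad\forall\,d'\in\mathcal U.
\end{equation*}
Since $V_x$ is nonincreasing, $\lambda\ge0$. Let $D_k\triangleq(\chi_k+\varepsilon_n)/\widehat x_{k,t}$. Because $\widehat x_{k,t}\le1$, we have $D=d_t(\varepsilon_n)$.

Recall the matrix $G$ from the proof of Lemma~\ref{lem:generic}. The subsets of its rows generate finitely many closed cones. We can therefore choose $\delta>0$, depending only on $(\mathcal A,\chi,x)$, with two properties. First, each of these cones that does not contain $x$ is at $\ell_\infty$-distance more than $\delta$ from $x$. Second, $\|\widehat x_t-x\|_\infty\le\delta$ and $\varepsilon_n\le\delta$ together imply $D\in\mathcal U$.

Suppose $\varepsilon_n\le\delta$, and let $\mathcal E\triangleq\{\|\widehat x_t-x\|_\infty\le\delta\}$.

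\textit{Case 1}: $\mathcal E$ occurs. Then $D\in\mathcal U$, so $\cP(D)\ne\varnothing$, $s_t=\varepsilon_n$ and $d=D$. A point of $\cP(D)$ maximizes a linear objective exactly when the objective lies in the cone generated by the rows of $G$ active at that point. The active cone at $p_t$ contains $\widehat x_t$, so by the choice of $\delta$ it contains $x$. Thus $\ip x{p_t}=V_x(D)$, that is,
\begin{equation*}
V_x(b)-\ip x{p_t}=\ip\lambda{D-b}.
\end{equation*}

\textit{Case 2}: $\mathcal E$ does not occur. Since $\ip\lambda D\ge0$,
\begin{equation*}
V_x(b)-\ip x{p_t}\le I_{\max}\le\ip\lambda{D-b}+I_{\max}+\ip\lambda b.
\end{equation*}

By Lemma~\ref{lem:est}(i), $\E[D_k]\le b_k+\varepsilon_n/x_k$. Combining the two cases gives
\begin{equation*}
r_t\le\varepsilon_n\sum_{k=1}^K\frac{\lambda_k}{x_k}+(I_{\max}+\ip\lambda b)\,\prob(\mathcal E^c).
\end{equation*}
Both terms decay exponentially in $n$, the second by Lemma~\ref{lem:est}(iii). For the finitely many $n$ with $\varepsilon_n>\delta$, we use $r_t\le I_{\max}$ and enlarge $C$.
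\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We use a standard change of measure based on H\"older's inequality.

\begin{lemma}
\label{lem:change}
Consider two environments with independent Bernoulli channel states, with expectations $\E$ and $\E'$. Suppose their means differ in at most $m$ coordinates $(k,t)$. In each of these, suppose the first mean lies in $[\frac14,\frac34]$ and the second is within $\delta$ of it. Let $\Phi\in[0,1]$ be a function of the channel states and the policy's random numbers. Then for all $q>1$,
\begin{equation*}
\E'[\Phi]\le\E[\Phi]^{1-1/q}\,e^{4qm\delta^2}.
\end{equation*}
\end{lemma}

\begin{proof}
A coordinate $X$ with means $a$ and $a'$ contributes the factor $1+\xi$ to the likelihood ratio $\Lambda$, where $\xi=(a'-a)(X-a)/(a(1-a))$. Under $\E$, the variable $\xi$ has mean zero and range at most $16\delta/3$. Hoeffding's lemma gives $\E[(1+\xi)^q]\le\E[e^{q\xi}]\le e^{4q^2\delta^2}$, so $\E[\Lambda^q]\le e^{4mq^2\delta^2}$. Apply H\"older's inequality to $\E'[\Phi]=\E[\Phi\Lambda]$ and use $\Phi^{q/(q-1)}\le\Phi$.
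\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For an interval of timeslots, let $\Phi$ be the fraction in which $\{1,2\}$ is played. On this interval, link 3 is scheduled with frequency $1-\Phi$, and the frequencies of links 1 and 2 sum to $1+\Phi$. If the interval has rates $(y,y,z)$ and the throughput requirements hold on it, then
\begin{equation}
\label{eq:necessary}
y(1+\E[\Phi])\ge\tfrac12,\qquad z(1-\E[\Phi])\ge\chi_3.
\end{equation}

\textit{Part (i)}: Take the interval $[W]$. Let $y=\frac12+2\gamma$, $z=\frac12+\gamma$ and $\zeta=12\gamma$. The rates $(y,y,z)$ are admissible with $p^\gamma=(\frac12,\frac12,1)$. The rates $(\frac y{1+\zeta},\frac y{1+\zeta},\frac z{1-\zeta})$ are admissible with $p^\gamma=(\frac{1+\zeta}2,\frac{1+\zeta}2,1-\zeta)$. Let $\E$ and $\E'$ refer to these two vectors, which differ by at most $\zeta$ in each coordinate. By \eqref{eq:necessary},
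\begin{equation*}
\E[\Phi]\le2\gamma,\qquad\E'[\Phi]\ge\frac{1+12\gamma}{1+4\gamma}-1\ge7\gamma.
\end{equation*}
Apply Lemma~\ref{lem:change} to the first $W$ timeslots, with $m=3W$ and $q=\log(1/(2\gamma))$. This gives $7\gamma\le2e\gamma\exp(1728qW\gamma^2)$. Since $7>2e$, part (i) follows.

From now on $\chi_k=\frac14$ and $\gamma=\frac1{20}$. Every vector $(x_1,x_2,1)$ with $x_1,x_2\ge\frac25$ is admissible, with $p^\gamma=(\frac34,\frac34,\frac12)$.

\textit{Part (ii)}: Let $\delta=1/(40\sqrt T)$ and $x=(\frac34,\frac34-\delta,1)$. Let $x'$ be $x$ with its first two coordinates exchanged, and let $\Psi_k$ be the fraction of $[T]$ in which link $k$ is scheduled. At $x$, the point $(0.65,0.35,1)$ lies in $\cP(b)$, so $V_x(b)\ge\frac74-0.35\delta$. Every $p\in\cP$ has $\ip xp\le\frac74-\delta p_2$. Hence the regret at $x$ is at least $\delta T(\E[\Psi_2]-0.35)$. Likewise, the regret at $x'$ is at least $\delta T(\E'[\Psi_1]-0.35)$.

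The Kullback--Leibler divergence between the two environments is at most $2T\cdot16\delta^2/3$. By Pinsker's inequality, $|\E'[\Psi_1]-\E[\Psi_1]|\le0.1$. Since $\Psi_1+\Psi_2\ge1$, the two regrets sum to at least $0.2\delta T=\sqrt T/200$.

\textit{Parts (iii) and (iv)}: At rates $(y,y,1)$ with $y\ge\frac12$, the point $(\frac12,\frac12,1)$ is feasible and attains the unconstrained maximum $1+y$. The regret per timeslot on an interval is therefore
\begin{equation}
\label{eq:intervalregret}
(1-y)\,\E[\Phi]\ge0.
\end{equation}
For $y=\frac34$, this point strictly dominates $b$. Then $V_x$ is constant near $b$, so $(\frac34,\frac34,1)$ is regular.

Fix an interval. Let $\E'$ refer to an environment in which $y$ is replaced by $y'$ from the start of the $J$ timeslots that end with this interval. Suppose the interval is contained in these $J$ timeslots and the requirements hold on it under $\E'$. Since $\Phi$ does not depend on later timeslots, Lemma~\ref{lem:change} applies with $m=2J$.

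\textit{Case 1}: $y=\frac12$. Take $q=2+\log J$, $\delta=1/(10\sqrt{qJ})$ and $y'=\frac12-\delta\ge\frac25$. By \eqref{eq:necessary} and Lemma~\ref{lem:change},
\begin{equation*}
2\delta\le\E'[\Phi]\le e^{0.08}\,\E[\Phi]^{1-1/q}.
\end{equation*}
Thus $\E[\Phi]\ge\delta\cdot\delta^{1/(q-1)}$. As $q\ge2$, we have $\log(1/\delta)\le\log10+\frac{q-1}2+\frac{q-2}2\le3(q-1)$. Therefore
\begin{equation}
\label{eq:kink}
\E[\Phi]\ge\frac{e^{-3}}{10\sqrt{J(2+\log J)}}.
\end{equation}

\textit{Case 2}: $y=\frac34$. Take $y'=\frac25$, $\delta=0.35$ and $q=2$. In the same way, $\frac14\le\E'[\Phi]\le\E[\Phi]^{1/2}e^{2J}$, so
\begin{equation}
\label{eq:smooth}
\E[\Phi]\ge e^{-4J}/16.
\end{equation}

For (iii), take the interval $[T]$ and $J=T$. The alternative environment is then i.i.d., and the requirements hold on $[T]$ because it is a disjoint union of windows. Combine \eqref{eq:kink} with \eqref{eq:intervalregret}.

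For (iv), take the disjoint windows $(L+iW,L+(i+1)W]$, $i\ge0$, that lie in $[T]$. They cover at least $T-J\ge T/2$ timeslots. For the $i$-th window, the alternative environment switches after $t_0=iW$, so resilience gives the requirements under $\E'$. Hence \eqref{eq:kink} holds on every such window when $y=\frac12$, and \eqref{eq:smooth} holds when $y=\frac34$. Summing \eqref{eq:intervalregret} over their timeslots, and dropping the nonnegative regret of the others, gives both bounds.
\end{proof}

\end{document}
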